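# A SHORT PROOF, AND A CORRECTION, OF NECESSARY OPTIMALITY CONDITIONS FOR OPTIMIZATION PROBLEMS WITH VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Fritz John and Kuhn–Tucker type theorems of J. J. Ye [SIAM J. Optim., 10 (2000), pp. 943–962] for problems with Lipschitz data, a variational inequality over a closed convex set, inequality constraints, and a closed abstract constraint set. An example in two variables shows that both theorems are false as printed. We prove corrected versions under the original hypotheses. The printed conclusions follow under an additional compatibility condition on the two sets, which holds, for instance, when the abstract set leaves the variables of the variational inequality free or when both sets are polyhedral. One quadratic penalty argument gives both theorems directly from the definitions. It needs no extremal principle, sum rule, chain rule, or scalarization formula.

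**Key words.** variational inequality constraints, necessary optimality conditions, calmness, coderivatives, quadratic penalty

**AMS subject classifications.** 49J52, 90C33, 90C46

## 1. Introduction

Equilibrium and bilevel models lead to minimization problems in which some of the variables must solve a variational inequality that depends on the others. We study the problem

$$
\text{(OPVIC)}\qquad \min f(x,y)\quad\text{s.t.}\quad \psi(x,y)\le 0,\quad (x,y)\in C,\quad 0\in F(x,y)+N(y,\Omega).
$$

Here $C\subseteq R^{n+m}$ is closed, $\Omega\subseteq R^m$ is closed and convex, and the normal cone $N(y,\Omega)$ is empty for $y\notin\Omega$. Throughout, $\bar w=(\bar x,\bar y)$ is a local solution and $\bar v:=-F(\bar w)$. The maps $f$, $\psi$, $F$, with values in $R$, $R^d$, $R^m$, are Lipschitz near $\bar w$.

Extending Ye and Ye [16], Ye [14] considered the following system in $(\lambda,\gamma,\eta,\xi)$:

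$$
\begin{aligned}
&0\in\lambda\partial f(\bar w)+\partial\langle\psi,\gamma\rangle(\bar w)+\partial\langle F,\eta\rangle(\bar w)+(0,\xi)+N(\bar w,C),\\
&\xi\in D^*N_\Omega(\bar y,\bar v)(\eta),\qquad \lambda\ge0,\qquad \gamma\ge0,\qquad \langle\psi(\bar w),\gamma\rangle=0.
\end{aligned}\tag{1.1}
$$

The main results of that paper, its Theorems 3.2 and 3.6, make two assertions.

- **(FJ)** System (1.1) has a solution with $(\lambda,\gamma,\eta)\neq0$.
- **(KT)** If the problem is calm at $\bar w$, then (1.1) has a solution with $\lambda=1$.

Their proofs use the extremal principle for four sets, a coderivative sum rule, the scalarization formula, and the sum and chain rules for subgradients.

Our aim is a proof that needs none of these tools. However, **(FJ) and (KT) are false in the generality stated** (Example 3.6), so they cannot be proved as printed. We prove the following instead.

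1. With no added hypothesis, (1.1) has a solution with $(\lambda,\gamma,\eta,\xi)\ne0$. Under calmness with modulus $\mu$, one can also require $\|(\gamma,\eta)\|\le\mu\lambda$ (Theorem 3.3).
2. With no added hypothesis, (FJ) and (KT) hold once the two cones in (1.1) are merged into the normal cone to a single set (Theorem 3.5).
3. (FJ) and (KT) hold exactly as printed under either of two conditions relating $C$ to $\Omega$ (Corollary 3.4 and Theorem 4.2). These cover ordinary nonlinear programs, sets $C=D\times R^m$, polyhedral $C$ and $\Omega$, and the bilevel problems of [14].

We know of no published correction of these two theorems, although a related paper on sensitivity analysis has an erratum [8].

Several simpler arguments have appeared since [14]. For smooth complementarity constraints there are the proof of Ye [15] and the elementary proofs of Kanzow and Schwartz [7] and Harder [4]. Closest to our setting are the penalty proofs of Ye and Zhang [17], Guo, Ye, and Zhang [3], and Mehlitz [10]. These admit nonsmooth data, but rely on subdifferential calculus to analyze the penalized problem.

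We avoid that calculus by giving each function and each set its own copy of the variables. The Lagrangian is then a sum of functions of separate variables, and (1.1) can be read off term by term. Calmness adds just one more term.

The ingredients are known. The quadratic penalty method is that of McShane [9], and its nonsmooth counterpart is Mordukhovich's method of metric approximations [11]. Lemma 3.2 is a form of Mordukhovich's Lagrangian multiplier rule (see [12, section 5.1]), which we prove in full. Copying variables is the usual device in proofs of fuzzy sum rules [1]. The link between calmness and exact penalties is from Clarke [2, section 6.4] and is also used in [14]. The corrected statements are the ones that the standard calculus predicts. Our contribution is the arrangement of the proof and the counterexample.

Section 2 records the definitions and their immediate consequences. Section 3 contains the main proof and the counterexample. Section 4 discusses when the printed statements are valid, and section 5 treats bilevel programs.

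All norms are Euclidean, and $d(z,Z)$ is the distance from $z$ to $Z$. We write $w=(x,y)$ and

$$\Gamma:=\{(u,v):v\in N(u,\Omega)\}.$$

This set is closed, since the inequalities defining $N(u,\Omega)$ pass to the limit.

## 2. Preliminaries

We use the same generalized derivatives as [14].

**Definition 2.1.** Let $Z$ be closed. A vector $\zeta$ is a *proximal normal* to $Z$ at $z\in Z$ if, for some $M>0$,

$$\langle\zeta,z'-z\rangle\le M\|z'-z\|^2\qquad\forall z'\in Z.$$

The *limiting normal cone* $N(\bar z,Z)$ consists of all limits of proximal normals at points $z^k\in Z$ with $z^k\to\bar z$. The *limiting subgradient* of a function $h$ and the *coderivative* of $N_\Omega=N(\cdot,\Omega)$ are

$$
\partial h(\bar z):=\{a:(a,-1)\in N((\bar z,h(\bar z)),\operatorname{epi}h)\},\qquad
D^*N_\Omega(\bar y,\bar v)(\eta):=\{\xi:(\xi,-\eta)\in N((\bar y,\bar v),\Gamma)\}.
$$

It suffices to check the proximal inequality near $z$, because its left side is at most $(\|\zeta\|/\rho)\|z'-z\|^2$ when $\|z'-z\|\ge\rho$. Rescaling the last coordinate of the epigraph gives $\partial(th)=t\,\partial h$ for $t>0$. Hence the solutions of (1.1) form a cone.

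**Definition 2.2.** Let $Z$ be closed and let $\theta$ be continuous near $\bar z\in Z$. We call $\bar z$ *stationary for $\theta$ on $Z$* if there are $z^k\to\bar z$ in $Z$, $\zeta^k\to0$, and $M_k>0$ such that

$$
\theta(z)-\theta(z^k)\ge\langle\zeta^k,z-z^k\rangle-M_k\|z-z^k\|^2\qquad\text{for all }z\in Z\text{ near }z^k.\tag{2.1}
$$

**Proposition 2.3.** *Let $\bar z$ be stationary for $\theta$ on $Z$.*

(a) *If $Z=\prod_i Z_i$ and $\theta(z)=\sum_i\theta_i(z_i)$, then each $\bar z_i$ is stationary for $\theta_i$ on $Z_i$.*

(b) *If $\theta=-\langle a,\cdot\rangle$, then $a\in N(\bar z,Z)$. In particular, $a=0$ if $Z$ is the whole space.*

(c) *If $Z$ is the whole space and $\theta=\lambda h-\langle a,\cdot\rangle$, with $\lambda\ge0$ and $h$ Lipschitz near $\bar z$, then $a\in\lambda\partial h(\bar z)$.*

(d) *If $\theta$ and $Z$ are convex, then $\bar z$ minimizes $\theta$ on $Z$.*

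*Proof.* (a) In (2.1), vary only $z_i$.

(b) Inequality (2.1) says that $a+\zeta^k$ is a proximal normal to $Z$ at $z^k$.

(c) If $\lambda>0$, then (2.1) makes $((a+\zeta^k)/\lambda,-1)$ a proximal normal to $\operatorname{epi}h$ at $(z^k,h(z^k))$, and we let $k\to\infty$.

If $\lambda=0$, then $a=0$ by (b), and we need only $\partial h(\bar z)\ne\emptyset$. Let $\hat z^k$ minimize $h+k\|\cdot-\bar z\|^2$ on a small closed ball about $\bar z$. Then $k\|\hat z^k-\bar z\|$ is at most the Lipschitz constant of $h$. For large $k$, the bounded vectors $(2k(\bar z-\hat z^k),-1)$ are proximal normals to $\operatorname{epi}h$ at $(\hat z^k,h(\hat z^k))$. Any cluster point gives a subgradient.

(d) For $z\in Z$, apply (2.1) at $z^k+t(z-z^k)$, use convexity, divide by $t$, and let $t\downarrow0$. This gives $\theta(z)-\theta(z^k)\ge\langle\zeta^k,z-z^k\rangle$. Now let $k\to\infty$. ∎

## 3. Necessary optimality conditions

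Calmness is understood as in [14, Definition 3.4].

**Definition 3.1.** (OPVIC) is *calm at $\bar w$ with modulus $\mu>0$* if $f(\bar w)\le f(w)+\mu\|(p,q)\|$ for all $(w,p,q)$ near $(\bar w,0,0)$ that satisfy

$$
w\in C,\qquad\psi(w)+p\le0,\qquad q\in F(w)+N(y,\Omega).\tag{3.1}
$$

All the analysis is in the next lemma.

**Lemma 3.2.** *Let $Z$ be closed, and let the function $J$ and the vector-valued map $G$ be Lipschitz near $\bar z$. Suppose that $\bar z$ is a local minimizer of $J$ on $\{z\in Z:G(z)=0\}$. Then there is a unit vector $(\lambda,\nu)$ with $\lambda\ge0$ such that $\bar z$ is stationary for $L:=\lambda J+\langle\nu,G\rangle$ on $Z$.*

*Proof.* Let $K$ be the intersection of $Z$ with a closed ball about $\bar z$. Take the ball so small that $J$ and $G$ have a Lipschitz constant $\ell$ on $K$ and $\bar z$ minimizes $J$ on $\{z\in K:G(z)=0\}$. Let $\hat z^k$ minimize

$$P_k(z):=J(z)+\|z-\bar z\|^2+\tfrac k2\|G(z)\|^2$$

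on $K$. Since $P_k(\hat z^k)\le J(\bar z)$, every cluster point $z^*$ of $(\hat z^k)$ satisfies $G(z^*)=0$ and $J(z^*)+\|z^*-\bar z\|^2\le J(\bar z)$. Thus $\hat z^k\to\bar z$.

Let $(\lambda_k,\nu^k)$ be the unit vector in the direction of $(1,kG(\hat z^k))$. Along a subsequence it converges to some $(\lambda,\nu)$, and this limit defines $L$. For $z\in K$, put $t:=\|z-\hat z^k\|$. Expanding the squares gives

$$
\begin{aligned}
0&\le\lambda_k\big(P_k(z)-P_k(\hat z^k)\big)\\
&=\lambda_k\big(J(z)-J(\hat z^k)\big)+\langle\nu^k,G(z)-G(\hat z^k)\rangle\\
&\qquad+2\lambda_k\langle\hat z^k-\bar z,z-\hat z^k\rangle+\lambda_kt^2+\tfrac{k\lambda_k}{2}\|G(z)-G(\hat z^k)\|^2\\
&\le L(z)-L(\hat z^k)+\epsilon_kt+M_kt^2,
\end{aligned}\tag{3.2}
$$

where $\epsilon_k:=\ell|\lambda_k-\lambda|+\ell\|\nu^k-\nu\|+2\|\hat z^k-\bar z\|\to0$ and $M_k:=1+k\ell^2/2$.

To remove the term $\epsilon_kt$, let $z^k$ minimize $L+2M_k\|\cdot-\hat z^k\|^2$ on $K$, and put $t_k:=\|z^k-\hat z^k\|$. Comparison with $\hat z^k$, followed by (3.2), yields

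$$2M_kt_k^2\le L(\hat z^k)-L(z^k)\le\epsilon_kt_k+M_kt_k^2.$$

Hence $M_kt_k\le\epsilon_k$, so $z^k\to\bar z$ and $\zeta^k:=4M_k(\hat z^k-z^k)\to0$. The minimality of $z^k$ reads

$$L(z)-L(z^k)\ge\langle\zeta^k,z-z^k\rangle-2M_k\|z-z^k\|^2\qquad\forall z\in K.$$

For large $k$, the sets $K$ and $Z$ coincide near $z^k$. Therefore $\bar z$ is stationary. ∎

**Theorem 3.3.** *System (1.1) has a solution with $(\lambda,\gamma,\eta,\xi)\neq0$. If (OPVIC) is calm at $\bar w$ with modulus $\mu$, this solution can be chosen so that $\|(\gamma,\eta)\|\le\mu\lambda$.*

*Proof.* In the calm case let $E:=R^{d+m}$. Otherwise let $E:=\{0\}$ and $\mu:=0$. Consider the variable

$$z=(w_0,w_1,w_2,w,(u,v),s,(p,q))\in Z:=(R^{n+m})^3\times C\times\Gamma\times R^d_+\times E$$

and the problem

$$
\begin{aligned}
\min\quad&f(w_0)+\mu\|(p,q)\|\\
\text{s.t.}\quad&w-w_i=0\quad(i=0,1,2),\\
&\psi(w_1)+p+s=0,\qquad F(w_2)+v-q=0,\qquad y-u=0,
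\end{aligned}\tag{3.3}
$$

where $y$ is the second component of $w$. Every feasible point satisfies (3.1). Hence, by local optimality or by calmness,

$$\bar z:=(\bar w,\bar w,\bar w,\bar w,(\bar y,\bar v),-\psi(\bar w),(0,0))$$

is a local solution of (3.3).

Apply Lemma 3.2, and write $\nu=(a_0,a_1,a_2,\gamma,\eta,\xi)$ in the order of the constraints. The Lagrangian is

$$
\begin{aligned}
L={}&\big[\lambda f(w_0)-\langle a_0,w_0\rangle\big]+\big[\langle\gamma,\psi(w_1)\rangle-\langle a_1,w_1\rangle\big]+\big[\langle\eta,F(w_2)\rangle-\langle a_2,w_2\rangle\big]\\
&+\big[\langle a_0+a_1+a_2+(0,\xi),w\rangle\big]+\big[\langle\eta,v\rangle-\langle\xi,u\rangle\big]\\
&+\big[\langle\gamma,s\rangle\big]+\big[\lambda\mu\|(p,q)\|+\langle\gamma,p\rangle-\langle\eta,q\rangle\big].
\end{aligned}
$$

Each bracket involves just one factor of $Z$, so Proposition 2.3(a) lets us treat them separately.

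By Proposition 2.3(c), the first three brackets give

$$a_0\in\lambda\partial f(\bar w),\qquad a_1\in\partial\langle\psi,\gamma\rangle(\bar w),\qquad a_2\in\partial\langle F,\eta\rangle(\bar w).$$

By Proposition 2.3(b), the next two give

$$-a_0-a_1-a_2-(0,\xi)\in N(\bar w,C),\qquad(\xi,-\eta)\in N((\bar y,\bar v),\Gamma).$$

By Proposition 2.3(d), the point $-\psi(\bar w)$ minimizes $\langle\gamma,\cdot\rangle$ on $R^d_+$. Thus $\gamma\ge0$ and $\langle\psi(\bar w),\gamma\rangle=0$, which completes (1.1).

In the calm case, Proposition 2.3(d) also shows that the last bracket is nonnegative on $R^{d+m}$. Evaluating it at $(p,q)=(-\gamma,\eta)$ gives $\|(\gamma,\eta)\|\le\mu\lambda$.

Finally, if $(\lambda,\gamma,\eta)=0$, then the first three brackets are linear, and $a_0=a_1=a_2=0$ by Proposition 2.3(b). Since $(\lambda,\nu)\ne0$, it follows that $\xi\neq0$. ∎

To recover the printed statements we must exclude solutions in which only $\xi$ is nonzero. The condition that does so is the usual qualification for intersecting two sets (cf. [13, Theorem 6.42]):

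$$
\xi\in D^*N_\Omega(\bar y,\bar v)(0),\quad(0,-\xi)\in N(\bar w,C)\quad\Longrightarrow\quad\xi=0.\tag{Q}
$$

**Corollary 3.4.** *If (Q) holds, then (FJ) and (KT) hold.*

*Proof.* Take the solution given by Theorem 3.3. If $(\lambda,\gamma,\eta)=0$, then (1.1) and (Q) force $\xi=0$, a contradiction. This proves (FJ). In the calm case, $\lambda=0$ would imply $(\gamma,\eta)=0$. Hence $\lambda>0$, and we divide by $\lambda$. ∎

When (Q) fails, the conclusion of Theorem 3.3 is trivially satisfied. The same proof then gives a version that keeps the nontriviality condition of [14]. Define the closed set

$$S:=\{(w,v):w\in C,\ v\in N(y,\Omega)\}.$$

**Theorem 3.5.** *There are $\lambda\ge0$, $\gamma\in R^d_+$, and $\eta\in R^m$, not all zero, and a vector*

$$a\in\lambda\partial f(\bar w)+\partial\langle\psi,\gamma\rangle(\bar w)+\partial\langle F,\eta\rangle(\bar w)$$

*such that*

$$(-a,-\eta)\in N((\bar w,\bar v),S),\qquad\langle\psi(\bar w),\gamma\rangle=0.$$

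*If (OPVIC) is calm at $\bar w$, one can take $\lambda=1$.*

*Proof.* In (3.3), replace the factors $w\in C$ and $(u,v)\in\Gamma$ by the single factor $(w,v)\in S$, and drop the constraint $y-u=0$. The multiplier $\xi$ disappears. With $a:=a_0+a_1+a_2$, the fourth and fifth brackets merge into $\langle a,w\rangle+\langle\eta,v\rangle$, and Proposition 2.3(b) gives the normal cone inclusion.

The other brackets are unchanged. Now $(\lambda,\gamma,\eta)=0$ would give $(\lambda,\nu)=0$, which is impossible. Under calmness, $\|(\gamma,\eta)\|\le\mu\lambda$ then forces $\lambda>0$, and we rescale. ∎

The next example shows that some correction is unavoidable.

**Example 3.6.** Let $n=m=d=1$ and

$$f(x,y)=x,\qquad\psi\equiv-1,\qquad F\equiv1,\qquad\Omega=R_+,\qquad C=\{(x,y):y\le-x^2\}.$$

The origin is feasible, since $-1\in N(0,R_+)$. For every $(p,q)$, the constraints (3.1) imply $0\le y\le-x^2$, and hence $(x,y)=(0,0)$. So $\bar w=(0,0)$ is the solution, and the problem is calm there.

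Let $(\lambda,\gamma,\eta,\xi)$ solve (1.1). Complementarity gives $\gamma=0$. Near $(\bar y,\bar v)=(0,-1)$, the set $\Gamma$ is the line $\{0\}\times R$. Its normal cone is $R\times\{0\}$, so $\eta=0$. Since $N(\bar w,C)=\{0\}\times R_+$, the $x$-component of (1.1) reads $\lambda=0$. Thus both (FJ) and (KT) fail.

*Remark.* In the proof of [14, Theorem 3.2], the extremal principle yields a nonzero collection of normal vectors. Those called $c$ and $d$ there may be nonzero and cancel each other while $\lambda$, $\gamma$, and $\eta$ all vanish. This happens in Example 3.6, where the nonzero solutions of (1.1) are $(0,0,0,\xi)$ with $\xi<0$. The example also satisfies the no nonzero abnormal multiplier condition of [14], so [14, Corollary 3.3] needs the same correction.

## 4. Constraint qualifications

This section gives sufficient conditions for the printed statements. Nothing in section 3 depends on it.

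**Proposition 4.1.** *Condition (Q), and hence (FJ) and (KT), hold in each of the following cases:*

(a) *$\Omega=R^{m-j}\times\Omega'$ and $C=D\times R^j$ for some $0\le j\le m$; this includes $\Omega=R^m$ and $C=D\times R^m$;*

(b) *$\bar y\in\operatorname{int}\Omega$ or $\bar w\in\operatorname{int}C$.*

*Proof.* If a set is invariant under translation along a subspace, its proximal normals, and hence its limiting normals, are orthogonal to that subspace. Let $\xi$ satisfy the premises of (Q). In case (a), the invariance of $\Gamma$ makes the first $m-j$ components of $\xi$ vanish, and the invariance of $C$ makes the last $j$ vanish. In case (b), either $\Gamma$ coincides locally with $R^m\times\{0\}$ or $N(\bar w,C)=\{0\}$. Again $\xi=0$. ∎

Polyhedral sets need not satisfy (Q), so we give a second criterion. Its proof derives from Lemma 3.2 a known type of intersection rule (cf. [5]).

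**Theorem 4.2.** *Suppose that for some $\kappa>0$*

$$
d((w,v),S)\le\kappa\|y-u\|\quad\text{for all }(w,(u,v))\in C\times\Gamma\text{ near }(\bar w,(\bar y,\bar v)).\tag{4.1}
$$

*Then (FJ) and (KT) hold.*

*Proof.* By Theorem 3.5, it suffices to find, for each $(b,-\eta)\in N((\bar w,\bar v),S)$, a vector $\xi$ with

$$
b-(0,\xi)\in N(\bar w,C),\qquad(\xi,-\eta)\in N((\bar y,\bar v),\Gamma).\tag{4.2}
$$

First let $(b,-\eta)$ be a proximal normal to $S$ at a point $(w',v')$ close to $(\bar w,\bar v)$. For some $M>0$, this point minimizes

$$h(w,v):=-\langle b,w\rangle+\langle\eta,v\rangle+M\|w-w'\|^2+M\|v-v'\|^2$$

on $S$. Near it, $h$ has Lipschitz constant $\ell:=\|(b,\eta)\|+1$. Comparing $(w,v)$ with a nearest point of $S$ and using (4.1), we see that $(w',(y',v'),0)$ is a local solution of

$$\min\ h(w,v)+\kappa\ell\|r\|\quad\text{s.t.}\quad y-u+r=0,\quad(w,(u,v),r)\in C\times\Gamma\times R^m.$$

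Lemma 3.2 provides a unit multiplier $(\lambda,\xi)$, and the Lagrangian is again separable. Its $r$-term gives $\|\xi\|\le\lambda\kappa\ell$ by Proposition 2.3(d). So $\lambda>0$, and we rescale to $\lambda=1$.

The quadratic terms of $h$ have zero gradient at $(w',v')$, so they can be absorbed into $\zeta^k$ and $M_k$ in (2.1). Proposition 2.3(b) then gives (4.2) at $w'$ and $(y',v')$, with $\|\xi\|\le\kappa(\|(b,\eta)\|+1)$.

A limiting normal is a limit of such proximal normals. The associated vectors $\xi$ are bounded, and limiting normal cones have closed graph by a diagonal argument. Passing to a subsequence gives (4.2). ∎

**Corollary 4.3.** *If $\Omega$ is a convex polyhedron and $C$ is a finite union of convex polyhedra, then (FJ) and (KT) hold.*

*Proof.* The set $\Gamma$ is the union, over the faces of $\Omega$, of the product of the face with the normal cone at its relative interior points. Hence $C\times\Gamma$ is a finite union of convex polyhedra $P$. Near $(\bar w,(\bar y,\bar v))$, only those containing this point matter.

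Hoffman's theorem [6] states that if $T$ is linear and a convex polyhedron $P$ meets $\ker T$, then there is $\kappa$ with $d(z,P\cap\ker T)\le\kappa\|Tz\|$ for all $z\in P$. Apply it to each remaining $P$ with $T(w,(u,v))=y-u$. The largest of the constants gives (4.1). ∎

## 5. Applications to bilevel programming problems

The correction does not affect the multiplier rule for bilevel programs in [14, section 5]. In this section $z\in R^a$ is the lower level variable and $u\in R^b$ is its multiplier.

The upper level minimizes $f(x,z)$ subject to $\psi(x,z)\le0$ and $(x,z)\in D$, where $D$ is closed. The lower level minimizes $g(x,\cdot)$ subject to $\varphi(x,\cdot)\le0$. Put $\Lambda:=g+\langle u,\varphi\rangle$. Replacing the lower level problem by its Kuhn–Tucker conditions gives (OPVIC) with

$$
y=(z,u),\qquad F=(\nabla_z\Lambda,-\varphi),\qquad\Omega=R^a\times R^b_+,\qquad C=D\times R^b.\tag{5.1}
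$$

**Theorem 5.1.** *Let $f,\psi$ be $C^1$ and $g,\varphi$ be $C^2$. Let $(\bar x,\bar z,\bar u)$ be a local solution of (OPVIC) with the data (5.1). Then there are $\lambda\ge0$, $\gamma\in R^d_+$, $\alpha\in R^a$, and $\beta\in R^b$, not all zero, such that*

$$
\begin{aligned}
&0\in\nabla_{x,z}\big(\lambda f+\langle\gamma,\psi\rangle+\langle\alpha,\nabla_z\Lambda\rangle-\langle\beta,\varphi\rangle\big)+N((\bar x,\bar z),D),\\
&\langle\gamma,\psi\rangle=0,\qquad(-\nabla_z\varphi\,\alpha,-\beta)\in N\big((\bar u,\varphi),\operatorname{gph}N_{R^b_+}\big),
\end{aligned}
$$

*where all functions are evaluated at $(\bar x,\bar z,\bar u)$. If this problem is calm there, one can take $\lambda=1$.*

*Proof.* Proposition 4.1(a) applies with $j=b$, so (FJ) and (KT) hold. Write $\eta=(\alpha,\beta)$. The limiting subgradient of a $C^1$ function is its gradient, and $\xi=(0,\xi_u)$ with $(\xi_u,-\beta)$ normal to $\operatorname{gph}N_{R^b_+}$. The $(x,z)$-component of (1.1) is the first inclusion. The $u$-component gives $\xi_u=-\nabla_z\varphi\,\alpha$. ∎
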